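# On Pareto-monotone completion of risk markets: Refining bundles without moving prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting the scenario bundles traded in an incomplete risk market never lowers total welfare, but it moves prices and can harm individual agents. We show that the splits can be chosen so that nobody is harmed. Suppose that $n$ agents use coherent risk measures on an atomless probability space and cannot make costless bets with each other. Starting from no trade, finitely many rounds of two-way splits bring total welfare within any $\epsilon>0$ of its complete-market value, along equilibria in which no price changes and no agent's welfare falls. With $N$ scenarios, law-invariant risk measures and a public lottery, every complete-market equilibrium can be reached exactly, with its prices in force throughout. In the worst case this takes exactly $N-1$ rounds. If the last round may split bundles in three, $\lceil\log_2N\rceil+1$ rounds suffice. If bundles may overlap and optimal trades are bounded, accuracy $\epsilon$ is reached at unchanging prices by listing $n\log_2(1/\epsilon)+O(1)$ bundles one at a time. The coefficient $n$ cannot be lowered below $n-1$.

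*Keywords:* Coherent risk measures, Market completion, Pareto improvement, Borsuk–Ulam theorem

## 1. Introduction and background

Markets for risk, such as those attached to liberalized electricity systems, are built gradually. A new contract widens every participant's choices, but it also changes the prices of the contracts already traded. Those who lose from the price change have a reason to oppose it, even when society as a whole gains. A market designer would therefore like a path towards completeness on which nobody ever loses.

Ralph and Smeers [1] related risk-market equilibria to a social optimization problem for agents with coherent risk measures [2]. Building on this, Khajepour, Pritchard, Ralph and Zakeri [3] proposed to complete a market by trading bundles of scenarios and repeatedly splitting every bundle. They proved that *total* welfare is monotone under this scheme, and they studied the limit of the prices. Their starting point was the work of Hart [4] and Elul [5], who showed that new assets can harm *individual* agents. Refinement does not remove that danger. In Example 1 below, halving intervals harms the same agent in every round after the first.

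Cass and Citanna [6] and Elul [7] give conditions under which, generically, some single new asset benefits everyone. The closest result to ours is due to Hara [8]. In a one-good economy with finitely many states, he shows that every market span is generated by a sequence of securities whose introduction leaves earlier prices unchanged. We take from him the idea of protecting all agents by holding prices fixed. His theorem, however, leaves the designer free to choose real-valued payoffs. A bundle pays zero or one, and a round of refinement introduces many bundles at once. This difference matters: the direct analogue of his theorem, with one bundle split at a time, is false (Proposition 1). Monotonicity under the entry of agents, rather than of instruments, is studied in [9].

We prove that the scheme of [3] can be made monotone for every agent, without transfers. We need an atomless space, which a public lottery provides, and the absence of costless bets. Our results are existence theorems. The bundles depend on the agents' losses and risk measures, the improvements may be weak, and when a market has several equilibria we select one.

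Section 2 treats finitely many scenarios and law-invariant risk measures, and gives the exact worst-case number of rounds needed to reach a prescribed equilibrium at constant prices. Section 3 contains the main construction, which does not need law invariance and comes arbitrarily close to complete-market welfare. It also shows that this approximation cannot in general be removed. Section 4 treats overlapping bundles introduced one at a time. Our topological tools are a variant of Gromov's Borsuk–Ulam theorem for binary trees [10, 11], and a theorem on orthonormal frames from [12, 13].

## 2. Price-Stable Markets of Bundled Trade Instruments: finite discrete case

### 2.1. Preliminaries

The notation of this subsection is used throughout. Let $(\Omega,\mathcal F,P)$ be an atomless probability space. Null sets are ignored. Agent $i\in\{1,\dots,n\}$, where $n\ge2$, has a loss $Z_i\in\mathcal L_p$ with $1\le p<\infty$, and a coherent risk measure
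$$r_i(X)=\max\{E[XY]:Y\in D_i\}.$$

**Assumptions.**

1. Each $D_i$ is a non-empty, convex, weak\*-compact set of probability densities in $\mathcal L_q$, where $p^{-1}+q^{-1}=1$.
2. There are no costless bets: if bounded $W_1,\dots,W_n$ sum to zero and are not all constant, then $\sum_i r_i(W_i)>0$.

By Assumption 1, $r_i$ is Lipschitz on $\mathcal L_p$ and $1$-Lipschitz in the supremum norm. Assumption 2 is a strict form of the condition $\bigcap_iD_i\ne\emptyset$ in [3]. It holds for $\mathrm{CVaR}_\beta$ with $\beta<1$ and for Good-Deal risk measures, since these satisfy $r_i(X)>E[X]$ for non-constant $X$. One risk-neutral agent may be added.

A *market* is a finite-dimensional space $\mathcal M$ of bounded payoffs containing the constants. A *bundle* is an event $A$, with payoff $1_A$. We identify a finite partition with the market spanned by its bundles. The social optimization problem is
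$$V(\mathcal M)=\min\Big\{\sum_i r_i(Z_i-W_i):\ W_i\in\mathcal M,\ \sum_iW_i=0\Big\}.\tag{1}$$
We write $V^*$ for the infimum over all zero-sum trades in $\mathcal L_p$. It is finite by Assumption 2 and subadditivity.

A *price* is a linear functional $\pi$ on $\mathcal M$ with $\pi(1)=1$. The *cost* of agent $i$, which is the negative of her welfare, is
$$c_i(\mathcal M,\pi)=\inf_{W\in\mathcal M}\ \{r_i(Z_i-W)+\pi(W)\}.$$
An *equilibrium* is a price together with trades that attain these infima and sum to zero. Let $\Pi(\mathcal M)$ be the set of equilibrium prices.

**Definition 1.** Markets $\mathcal M_0\subseteq\mathcal M_1\subseteq\cdots$ are *Pareto monotone* if there are $\pi_m\in\Pi(\mathcal M_m)$ such that $c_i(\mathcal M_m,\pi_m)$ is non-increasing in $m$ for every $i$. They are *price stable* if there are $\pi_m\in\Pi(\mathcal M_m)$ such that each $\pi_{m+1}$ extends $\pi_m$.

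Price-stable markets are Pareto monotone, because each agent minimizes the same function over a growing set. Positions can then be unwound at the price paid, so it does not matter whether agents carry them from one round to the next.

Parts (a) and (b) of the next lemma are standard; compare [3, Theorem 3].

**Lemma 1.**

(a) *Zero-sum trades $W_i\in\mathcal M$ form an equilibrium at $\pi$ if and only if there are "supporting densities" $Y_i\in D_i$ with*
$$r_i(Z_i-W_i)=E[(Z_i-W_i)Y_i]\quad\text{and}\quad \pi(X)=E[XY_i]\ \text{ for all }X\in\mathcal M.$$
*In that case $c_i(\mathcal M,\pi)=E[Z_iY_i]$.*

(b) *The minimum in (1) is attained, and*
$$V(\mathcal M)=\max\Big\{\sum_iE[Z_iY_i]:\ Y_i\in D_i,\ E[XY_1]=\dots=E[XY_n]\ \ \forall X\in\mathcal M\Big\}.\tag{2}$$
*The equilibria are obtained by pairing any minimizer of (1) with the price given by any maximizer of (2). In particular, $\Pi(\mathcal M)$ is non-empty and convex.*

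(c) *Let bounded payoffs $X_1(x),\dots,X_k(x)$ depend continuously in $\mathcal L_p$ on a point $x$ of a compact metric space. Suppose $1,X_1(x),\dots,X_k(x)$ are linearly independent for every $x$. Then the correspondence sending $x$ to the equilibrium price vectors $(\pi(X_j(x)))_{j\le k}$ of their span has a compact graph.*

*Proof.* Part (a) is the first-order condition for each agent, since $\partial r_i(X)$ is the set of maximizers of $E[XY]$ over $D_i$.

In the setting of (c), write trades, up to cash, as $t_i\cdot X(x)$ with $\sum_it_i=0$. Subadditivity, Assumption 2 and compactness give $c>0$, independent of $x$, such that
$$\sum_ir_i(Z_i-t_i\cdot X(x))\ \ge\ \sum_ir_i(-t_i\cdot X(x))-\sum_ir_i(-Z_i)\ \ge\ c|t|-\sum_ir_i(-Z_i).$$
Hence minimizers of (1) exist, and their coefficients are bounded uniformly in $x$. A Lagrange multiplier for $\sum_it_i=0$ makes a minimizer an equilibrium.

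For $W$ feasible in (1) and $Y$ feasible in (2),
$$\sum_iE[Z_iY_i]=\sum_iE[(Z_i-W_i)Y_i]\le\sum_ir_i(Z_i-W_i),$$
with equality exactly when $Y$ supports $W$. This proves (b).

For (c), equilibrium prices are bounded by (a), equilibrium trades are bounded as above, and the inequalities defining an equilibrium pass to the limit. ∎

**Example 1.** Take the losses $Z_1=2\omega$ and $Z_2=1-\omega$ of [3, Example 7], with $\omega$ uniform on $[0,1]$. Give both agents the Good-Deal risk set
$$\{Y\ge0:\ E[Y]=1,\ E[Y^2]\le1+\kappa^2\},\qquad 0<\kappa\le\tfrac1{13}.$$
Write $\omega=E[\omega]+\sigma z$, where $z$ has variance one, so $|z|\le\sqrt3$. For a partition $\mathcal Q$, put
$$\bar z=E[z\mid\mathcal Q],\qquad e=z-\bar z,\qquad y=\sqrt{1+8E[e^2]}\in[1,3].$$
After the trades $W_1=-W_2=\frac43\sigma\bar z$, the centred losses are $\frac23\sigma(\bar z+3e)$ and $\frac13\sigma(\bar z-3e)$. The densities
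$$Y_1=1+\kappa(\bar z+3e)/y,\qquad Y_2=1+\kappa(\bar z-3e)/y$$
are non-negative because $7\sqrt3<13$. They give the same prices on $\mathcal Q$. By Cauchy–Schwarz they are the unique maximizers at these losses. So the equilibrium price is unique, and
$$V(\mathcal Q)=E[Z_1+Z_2]+\kappa\sigma y,\qquad c_1=E[Z_1]+\frac{\kappa\sigma}2\Big(y+\frac3y\Big).$$
Consequently,
$$\text{a move from $y$ to $y'<y$ leaves agent 1 no worse off if and only if }yy'\ge3.\tag{3}$$
For $2^m$ equal intervals, $y^2=1+8\cdot4^{-m}$. Agent 1 gains in the first round and loses in every later round. In the limit she has lost her entire gain.

### 2.2. Refining bundles

**Definition 2.** Let $R\ge1$ and $b\ge2$ be integers. An *$(R,b)$-refinement* is a sequence of partitions $\mathcal Q_0=\{\Omega\},\mathcal Q_1,\dots,\mathcal Q_R$. In rounds $1,\dots,R-1$, each bundle is split into at most two pieces. In round $R$, each bundle is split into at most $b$ pieces.

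The capacity of such a scheme will turn out to be
$$N_b(R)=(b-2)2^{R-1}+R+1.$$
Equivalently,
$$N_b(1)=b,\qquad N_b(d)=2N_b(d-1)-(d-1)\quad(d\ge2).\tag{4}$$

A *finite economy* has $N$ scenarios of positive probability and an independent uniform public lottery, so that $\Omega=\{1,\dots,N\}\times[0,1]$. Losses depend only on the scenario. The risk measures satisfy Assumptions 1 and 2 and are law invariant.

Let $\mathcal C=\{C_1,\dots,C_N\}$ be the partition into scenarios, which is the complete market. A price $\pi^*\in\Pi(\mathcal C)$ has a $\mathcal C$-measurable density $Y^*$. We say that a refinement *implements* $\pi^*$ if

- each bundle of $\mathcal Q_R$ lies within one scenario, and
- $X\mapsto E[XY^*]$ is an equilibrium price of every $\mathcal Q_m$.

Thus the lottery is priced at fair odds. Such a refinement is price stable, and so Pareto monotone.

**Theorem 1.** *If $N\le N_b(R)$, then in every finite economy with $N$ scenarios, every $\pi^*\in\Pi(\mathcal C)$ is implemented by an $(R,b)$-refinement. Each agent's final cost is $c_i(\mathcal C,\pi^*)$.*

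*If $N>N_b(R)$, there is a finite economy with $N$ scenarios and CVaR agents, and a price $\pi^*\in\Pi(\mathcal C)$, which no $(R,b)$-refinement implements.*

The proof uses the construction of Section 3 and is given in Appendix B.

**Interpretation.** With $d$ rounds to go, a split must satisfy $d-1$ price equations, one for each remaining market except the last. It pays for them by sharing $d-1$ scenarios between its two halves. This is the recursion (4). For 256 scenarios, the worst case takes 255 rounds when $b=2$, nine rounds when $b=3$, and eight rounds when $b=4$.

**Example 2.** The lottery cannot be omitted. In Example 1, let $\omega$ instead be uniform on $\{0,\frac14,1\}$. The formulas there remain valid. Without a lottery, two-way splitting must pass through a partition of these three scenarios into two bundles. Each such partition has $1<y<3$, while the complete market has $y'=1$. By (3), the last split harms agent 1.

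## 3. Price-Stable Markets of Bundled Trade Instruments: atomless probability space

We now use only Assumptions 1 and 2. The designer names a target partition and wishes to approach it without harming anyone.

**Theorem 2.** *Let $\mathcal C=\{C_1,\dots,C_N\}$ be a partition with $N\le N_b(R)$, and let $\epsilon>0$. There is a price-stable $(R,b)$-refinement with*
$$V(\mathcal Q_R)\le V(\mathcal C)+\epsilon.$$
*Moreover, the bundles of $\mathcal Q_R$ can be grouped into sets $C_1',\dots,C_N'$ with $\sum_sP(C_s\triangle C_s')\le\epsilon$.*

For $b=3$ we may take $R=\lceil\log_2N\rceil+1$, and the final market then has fewer than $6N$ bundles. So protecting every agent costs at most a constant factor in the size of the market.

**Corollary 1.** *For every $\epsilon>0$, finitely many rounds of two-way splits lead from $\{\Omega\}$ to a partition with $V\le V^*+\epsilon$, along equilibria in which no price changes and no agent's cost rises.*

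*Proof.* Simple zero-sum trades are dense among zero-sum trades. Hence some finite partition has $V(\mathcal C)\le V^*+\epsilon/2$. Apply Theorem 2 with $b=2$ and $\epsilon/2$. ∎

### 3.1. Two lemmas

The first lemma is a set-valued form of a standard Borsuk–Ulam argument. Its proof is in Appendix A.

**Lemma 2.** *Let a finite group $G$ act freely and smoothly on a closed manifold $K$, and orthogonally on a Euclidean space $H$ with $\dim H=\dim K$. Suppose that some smooth equivariant map $f_0:K\to H$ vanishes on exactly one orbit and has invertible derivative there. Then every equivariant correspondence $F$ from $K$ to $H$ with non-empty convex values and compact graph has a point $x$ with $0\in F(x)$.*

Lemma 2 does not tell us which point it will select. We therefore need a whole sphere of splits, all of which make progress. Below, $\mu_s$ stands for the probability of the part of a bundle that lies in $C_s$, and $\theta_s$ for the share of that part given to the first piece. We write $S^{d-1}$ for the unit sphere of $\mathbb R^d$.

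**Lemma 3.** *Let $d,k,l\ge1$ be integers and let $0<\tau<\frac12$. Let $\Delta$ be the set of $\mu\in[0,1]^N$ with at most $k+l-d+1$ coordinates exceeding $\tau$. There is a continuous map $\theta:\Delta\times S^{d-1}\to[\tau,1-\tau]^N$ such that, for every $(\mu,x)$,*

- *at most $k$ of the numbers $\theta_s\mu_s$ exceed $2\tau$, and*
- *at most $l$ of the numbers $(1-\theta_s)\mu_s$ exceed $2\tau$.*

*If $k=l$, then also $\theta_s(\mu,-x)=1-\theta_s(\mu,x)$ for all $s$.*

*Proof.* Put $v_s=\sum_{j=1}^dx_js^j$. This is a non-constant polynomial in $s$ of degree at most $d$, so no $d+1$ of the numbers $v_1,\dots,v_N$ are equal. Fix $L>\max_{s,x}|v_s|$. For $I\subseteq\{1,\dots,N\}$, define:

- $\alpha(I)$, the $(k+1)$th largest of $(v_s)_{s\in I}$, or $-L$ if $|I|\le k$;
- $\gamma(I)$, the $(l+1)$th smallest of $(v_s)_{s\in I}$, or $L$ if $|I|\le l$.

Enlarging $I$ cannot lower $\alpha$ or raise $\gamma$.

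If $|I|\le k+l-d+1$, then $\alpha(I)<\gamma(I)$. Indeed, suppose not. Then at least $k+1$ of the values are $\ge\gamma(I)$ and at least $l+1$ are $\le\gamma(I)$. So at least $k+l+2-|I|\ge d+1$ of them are equal, which is impossible.

Let $I_t=\{s:\mu_s>t\}$. Let $\bar\alpha$ and $\bar\gamma$ be the averages of $\alpha(I_t)$ and $\gamma(I_t)$ over $t\in[\tau,2\tau]$. Then $\bar\alpha<\bar\gamma$, and both are continuous in $(\mu,x)$ by dominated convergence. Define $\theta_s$ to be the point of $[\tau,1-\tau]$ nearest to
$$\frac{v_s-\bar\alpha}{\bar\gamma-\bar\alpha}.$$

Suppose $\theta_s\mu_s>2\tau$. Then $s\in I_{2\tau}$ and $\theta_s>\tau$, so $v_s>\bar\alpha\ge\alpha(I_{2\tau})$. At most $k$ indices have these properties. The other bound follows in the same way from $v_s<\bar\gamma\le\gamma(I_{2\tau})$.

When $k=l$, replacing $x$ by $-x$ replaces $(v,\bar\alpha,\bar\gamma)$ by $(-v,-\bar\gamma,-\bar\alpha)$. This gives the last claim. ∎

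### 3.2. Proof of Theorem 2

We may assume that every $C_s$ has positive probability. For an event $A$, write $\mu(A)=(P(A\cap C_s))_{s\le N}$. Fix $0<\delta<2^{-R-b}$ and put $\tau_j=2^j\delta$.

*Step 1: the cuts.* We use cuts numbered $j=0,\dots,R+b-3$. Cut $j$ uses the map $\theta^j$ of Lemma 3 with $\tau=\tau_j$ and the following parameters:

- for $j\le R-2$, take $d_j=R-j$ and $k=l=N_b(d_j-1)$;
- for $j=R-2+h$ with $1\le h\le b-1$, take $d_j=1$, $k=1$ and $l=b-h$.

Since $P$ is atomless, there are independent standard Gaussian vectors $\xi_j\in\mathbb R^{d_j}$ that are jointly independent of $\mathcal C$. Let $\Phi$ be the standard normal distribution function. Suppose $A$ is determined by $\mathcal C,\xi_0,\dots,\xi_{j-1}$, and $\mu(A)$ lies in the set $\Delta$ belonging to cut $j$. For a unit vector $u\in\mathbb R^{d_j}$, put
$$\Gamma_j(A,u)=\bigcup_s\Big(A\cap C_s\cap\{\Phi(u\cdot\xi_j)<\theta^j_s(\mu(A),u)\}\Big).$$
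This set has mass vector $(\theta_s^j\mu_s(A))_s$. For $j\le R-2$, the symmetry in Lemma 3 gives
$$\Gamma_j(A,-u)=A\setminus\Gamma_j(A,u).\tag{5}$$

*Step 2: a family of refinements.* Let $T$ be the set of words in the signs $+,-$ of length at most $R-2$, and let
$$K=\prod_{w\in T}S^{R-|w|-1}.$$
For $x=(x_w)\in K$, define $A_\emptyset=\Omega$ and $A_{w\pm}=\Gamma_{|w|}(A_w,\pm x_w)$. By induction, using (4) and Lemma 3, the vector $\mu(A_w)$ has at most $N_b(R-|w|)$ coordinates exceeding $\tau_{|w|}$. So all these cuts are defined. By (5), $\mathcal Q_m(x)=\{A_w:|w|=m\}$ is a partition for each $m\le R-1$.

To obtain $\mathcal Q_R(x)$, apply the remaining $b-1$ cuts in turn, with $u=1$, to each bundle of $\mathcal Q_{R-1}(x)$. Each cut sets one piece aside and passes the remainder to the next cut. This gives $b$ pieces, each with at most one mass coordinate exceeding $2^{R+b}\delta$.

Assign each final bundle to an index at which its mass vector is largest. Let $C_s'$ be the union of the bundles assigned to $s$. Then $\sum_sP(C_s\triangle C_s')=O(\delta)$, uniformly in $x$.

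Fix optimal trades for $\mathcal C$, and pay on $C_s'$ the amounts that they pay on $C_s$. The new trades sum to zero, are available in $\mathcal Q_R(x)$, and differ from the old ones by $O(\delta^{1/p})$ in $\mathcal L_p$. Hence, for small $\delta$, both inequalities in the theorem hold for *every* $x\in K$. It remains to find one $x$ that is price stable.

Every bundle has positive probability, because $0<\theta_s^j<1$. Its indicator is continuous in $x$ as an element of $\mathcal L_p$, because $\theta^j$ is continuous and Gaussian laws have no atoms. So Lemma 1(c) applies to each $\mathcal Q_m(x)$, taking as payoffs the indicators of all its bundles but one.

*Step 3: symmetry.* Let $G$ be the automorphism group of the rooted binary tree of words of length at most $R-1$. An element $g$ is specified by signs $\varepsilon(g,w)$, $w\in T$, which record whether it exchanges the two children of $w$. That is, $g(w\sigma)$ is the word $g(w)$ followed by the sign $\varepsilon(g,w)\sigma$. Thus $|G|=2^{|T|}$.

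Let $G$ act on $K$, and on $H=\bigoplus_{w\in T}\mathbb R^{R-|w|-1}$, by
$$(gx)_{g(w)}=\varepsilon(g,w)\,x_w.$$
The action on $K$ is free. Indeed, if $g\ne1$, a shortest $w$ with $\varepsilon(g,w)=-1$ is fixed by $g$, and so $(gx)_w=-x_w$.

Let $f_0:K\to H$ delete the first coordinate of every $x_w$. This map is equivariant and has $2^{|T|}$ zeros, all with invertible derivative. By freeness they form one orbit. So Lemma 2 applies.

Induction on $|w|$ gives
$$A_{g(w)}(gx)=A_w(x).\tag{6}$$
For the induction step, write $\varepsilon=\varepsilon(g,w)$ and note that
$$A_{g(w\sigma)}(gx)=\Gamma_{|w|}\big(A_w(x),\ \varepsilon\sigma\cdot\varepsilon x_w\big)=A_{w\sigma}(x).$$
The last round depends only on the sets being cut. Hence $\mathcal Q_m(gx)=\mathcal Q_m(x)$ for every $m\le R$.

*Step 4: the price equations.* Put $h_w(x)=1_{A_{w+}}-1_{A_{w-}}$. Let $F(x)\subseteq H$ consist of the vectors whose $w$-component is
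$$\Big(\pi_m(h_w(x))-\pi_R(h_w(x))\Big)_{m=|w|+1,\dots,R-1},\tag{7}$$
as $(\pi_1,\dots,\pi_R)$ ranges over $\prod_{m=1}^R\Pi(\mathcal Q_m(x))$.

By Lemma 1, $F$ has non-empty convex values and a compact graph. By (6), $h_{g(w)}(gx)=\varepsilon(g,w)h_w(x)$, so $F$ is equivariant. Lemma 2 now gives a point $x$, and equilibrium prices, for which every vector in (7) vanishes.

The constant $1$ and the functions $h_w$ with $|w|<m$ span the market $\mathcal Q_m(x)$ for $m<R$. Therefore each $\pi_m$ is the restriction of $\pi_R$, and the refinement is price stable. ∎

### 3.3. Limits of monotone refinement

Corollary 1 stops at a tolerance chosen in advance, and it splits many bundles in each round. Neither feature can be removed.

**Proposition 1.** *Consider the economy of Example 1.*

(a) *No infinite Pareto-monotone sequence of finite partitions has $V(\mathcal Q_m)\to V^*$.*

(b) *A Pareto-monotone sequence that starts from $\{\Omega\}$, and splits a single bundle in two at each step, never realizes more than $98\%$ of the gain $V(\{\Omega\})-V^*$.*

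*Proof.* The value $V^*$ corresponds to $y=1$, and $V(\{\Omega\})$ to $y=3$.

(a) Every finite partition has $y>1$. Suppose $y_m\to1$, and fix $m$ with $y_m<3$. For large $m'$ we have $y_{m'}<y_m$ and $y_my_{m'}<3$, contradicting (3).

(b) One split changes $\bar z$ by a function $f$ with at most three values, and $E[zf]=E[f^2]$. Any three-valued approximation of a uniform variable has mean square error at least one ninth of its variance. Hence $E[f^2]=1-E[(z-f)^2]\le\frac89$, and one step lowers $y^2$ by at most $\frac{64}9<7.12$.

By (3), a first step into the range $y'\le1.04$ would have to lower $y^2$ by at least $9/1.04^2-1.04^2>7.2$. So $y>1.04$ throughout. ∎

## 4. Price-Stable Markets of Bundled Trade Instruments: overlapping bundles

Bundles can be introduced one at a time if they may overlap, as they do in [3, Section 3]. Intersections of listed bundles are then not automatically tradable. We again use only Assumptions 1 and 2 on an atomless space.

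**Theorem 3.** *Let $W_1,\dots,W_n$ be zero-sum trades with $|W_i|\le\rho$, and let $0<\epsilon\le\rho$. There are bundles $A_1,\dots,A_m$, with*
$$m\le n\log_2(76n^2\rho/\epsilon),$$
*such that the markets $\mathcal M_k=\operatorname{span}\{1,1_{A_1},\dots,1_{A_k}\}$, $0\le k\le m$, are price stable and*
$$V(\mathcal M_m)\le\sum_ir_i(Z_i-W_i)+\epsilon.$$

The proof first obtains a version of Hara's theorem for integer-valued securities. It then encodes those securities as bundles, using the one-time pad of cryptography [14].

*Proof. Step 1: integer-valued securities.* Put $d=n-1$ and $h=\epsilon/(6d^{3/2})$, and let $[\cdot]$ denote the nearest integer. Define
$$\xi=([W_i/h])_{i\le d}+\eta,$$
where $\eta$ is uniform on $[-2,2]^d$ and independent of the finitely-valued first term. For an orthonormal basis $u=(u_1,\dots,u_d)$ of $\mathbb R^d$, let
$$X_j(u)=[u_j\cdot\xi],\qquad\mathcal N_k(u)=\operatorname{span}\{1,X_1(u),\dots,X_k(u)\}.$$
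Since $\xi$ is bounded and has a density, $X_j(u)$ is continuous in $\mathcal L_p$ and changes sign with $u_j$. The density is positive on a ball of radius $2$. So, for some integer vector $a$, the vector $(X_j(u))_j$ takes each of the values $a,a+e_1,\dots,a+e_d$ with positive probability, where the $e_j$ are the coordinate vectors. Hence $1,X_1(u),\dots,X_d(u)$ are linearly independent.

We apply Lemma 2 with $K=O(d)$, $G=\{\pm1\}^d$ and $H=\bigoplus_{j\le d}\mathbb R^{d-j}$. The $j$th sign acts on $u_j$ and on the $j$th summand. Let the $j$th component of $f_0(u)$ consist of the last $d-j$ coordinates of $u_j$. The zeros of $f_0$ are the diagonal sign matrices, which form one orbit. At the identity, its derivative sends a skew-symmetric matrix to its strictly lower triangular part, and so is invertible. (For single-valued maps, the resulting statement is a case of [13, Theorem 1.1].)

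Let $F(u)$ consist of the vectors with $j$th component
$$\big(\pi_k(X_j(u))-\pi_d(X_j(u))\big)_{k=j,\dots,d-1},\qquad \pi_k\in\Pi(\mathcal N_k(u)).$$
This correspondence is equivariant, and by Lemmas 1 and 2 it has a zero. Fix such a $u$. The markets $\mathcal N_0\subseteq\dots\subseteq\mathcal N_d$ are then price stable, with a common price $\pi$.

For $i\le d$, let $W_i'$ be the $i$th coordinate of $h\sum_jX_ju_j$, and put $W_n'=-\sum_{i\le d}W_i'$. These trades lie in $\mathcal N_d$. Since $|\xi-\sum_jX_ju_j|\le\sqrt d/2$, we have $|W_i'-W_i|\le3h\sqrt d$ for $i\le d$. The errors of all $n$ agents therefore total at most $6hd^{3/2}=\epsilon$, and
$$V(\mathcal N_d)\le\sum_ir_i(Z_i-W_i)+\epsilon.$$

We also have $|X_j|\le\sqrt d\,(\rho/h+3)\le9d^2\rho/\epsilon$. After adding integer constants, we may assume that $X_j\in\{0,\dots,L-1\}$, where $L=2^B$ and $B=\lceil\log_2(19d^2\rho/\epsilon)\rceil$.

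*Step 2: encoding.* For $0\le k\le d$, fix equilibrium trades for $\mathcal N_k$ at the price $\pi$, with supporting densities $Y_i^k$.

By Lyapunov's convexity theorem, finitely many finite atomless measures can be bisected simultaneously. Bisect each level set of $(X_1,\dots,X_d)$ repeatedly, to depth $B$. This gives a variable $U$ that is uniform on $\{0,\dots,L-1\}$ and independent of $(X_1,\dots,X_d)$ under *each* measure $Y_i^k\,dP$. Put
$$U_j=(X_j+U)\bmod L,\qquad O_j=\{X_j+U\ge L\},$$
so that
$$X_j=U_j-U+L\,1_{O_j}.\tag{8}$$
Regard a binary digit as the event that it equals one. First list the $B$ digits of $U$. Then, for $j=1,\dots,d$, list the $B$ digits of $U_j$ followed by $O_j$. This uses $nB+d\le n\log_2(76n^2\rho/\epsilon)$ bundles.

Consider any stage at which exactly $k$ of the events $O_j$ have been listed. By (8), the market contains $\mathcal N_k$. Under each $Y_i^k\,dP$, every digit has probability $\frac12$. For $j\le k$, the event $O_j$ has probability $E[X_jY_i^k]/L=\pi(X_j)/L$.

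By Lemma 1(a), the trades fixed for $\mathcal N_k$ form an equilibrium at these prices. The prices do not depend on the stage, so the sequence is price stable. Its last market contains $\mathcal N_d$. ∎

When the complete market has a bounded optimal trade, Theorem 3 reaches $V^*+\epsilon$ with $n\log_2(1/\epsilon)+O(1)$ bundles as $\epsilon\to0$. In the worst case, little would be saved by giving up monotonicity.

**Proposition 2.** *For each $n\ge2$ there is an $n$-agent economy, with an optimal trade bounded by $n$, such that any $m$ bundles whose market has $V\le V^*+\epsilon$ satisfy*
$$m\ \ge\ (n-1)\log_2\frac{n-1}{4\mathrm e\,\epsilon}-1.$$

*Proof.* Let $d=n-1$ agents use $\mathrm{CVaR}_{1/2}$ and have independent losses, uniform on $[0,1]$. Let agent $n$ be risk neutral with no loss. We have $\mathrm{CVaR}_{1/2}(X)=E[X]+\min_tE|X-t|$. So full insurance is optimal, and $V^*=d/2$.

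If $V\le V^*+\epsilon$, the vector $(Z_1,\dots,Z_d)$ is within expected $\ell_1$ distance $\epsilon$ of a vector taking at most $2^m$ values. By Markov's inequality, $2^m$ balls of $\ell_1$ radius $2\epsilon$ cover at least half of the unit cube. Hence $2^m(4\epsilon)^d/d!\ge\frac12$. The claim follows from $d!\ge(d/\mathrm e)^d$. ∎

## Appendix A. Proof of Lemma 2

Equivariant maps $K\to H$ are the sections of the vector bundle $(K\times H)/G$ over the closed manifold $K/G$. The rank of this bundle equals the dimension of its base. All sections transverse to the zero section therefore have the same number of zeros modulo two [15, Chapter 5]. The section $f_0$ has one zero. It follows that every continuous equivariant map $K\to H$ has a zero.

Suppose that $0\notin F(x)$ for all $x$. By separation and compactness of the graph, each point has a neighbourhood $\mathcal U$ and a vector $a$ such that $\langle a,v\rangle>0$ for all $v\in F(\mathcal U)$. A partition of unity then gives a continuous $f:K\to H$ with $\langle f(x),v\rangle>0$ whenever $v\in F(x)$.

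The map $\bar f(x)=\sum_gg^{-1}f(gx)$ is equivariant. For $v\in F(x)$,
$$\langle\bar f(x),v\rangle=\sum_g\langle f(gx),gv\rangle>0.$$
So $\bar f$ has no zero, a contradiction. ∎

## Appendix B. Proof of Theorem 1

### B.1. Sufficiency

We use a standard consequence of law invariance (see [16, Chapter 4]):

(L) If $Y\in D_i$ and $Y'$ is dominated by $Y$ in the convex order, then $Y'\in D_i$.

To see this, write $q_X$ for the quantile function of $X\in\mathcal L_p$. Then
$$E[XY']\le\int_0^1q_Xq_{Y'}\le\int_0^1q_Xq_Y\le r_i(X),$$
where the last inequality holds because $X$ has a copy that is comonotone with $Y$. Separation now gives (L).

Take equilibrium trades for $(\mathcal C,\pi^*)$, with supporting densities $Y_i$. By (L), $Y^*=E[Y_i\mid\mathcal C]$ lies in every $D_i$. The losses after trade are $\mathcal C$-measurable, so $Y^*$ also supports these trades. Thus $Y^*$ gives an equilibrium price in every market containing $\mathcal C$, with the same costs.

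Now repeat the proof of Theorem 2, replacing $\pi_R$ in (7) by $X\mapsto E[XY^*]$. The correspondence still satisfies the hypotheses of Lemma 2. For each small $\delta$ we obtain partitions $\mathcal Q_m^\delta=\{A_w^\delta:|w|=m\}$, $m\le R-1$, in all of which $Y^*$ gives an equilibrium price.

Let $\delta\to0$ along a sequence on which the vectors $x_w$ and the share vectors $\theta$ converge at every node. Then $P(A_w^\delta\triangle A_w)\to0$ for some sets $A_w$. These form nested partitions $\mathcal Q_m$, possibly with null bundles. Each bundle of $\mathcal Q_{R-1}$ meets at most $b$ scenarios. Split it by scenario to obtain $\mathcal Q_R$. This market contains $\mathcal C$, so the previous paragraph applies to it.

It remains to show that $Y^*$ gives an equilibrium price of $\mathcal Q_m$ for $m<R$. Lemma 1(c) does not apply, because bundles may vanish in the limit. We first prove that
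$$\liminf_{\delta\to0}V(\mathcal Q_m^\delta)\ge V(\mathcal Q_m).\tag{9}$$

Let $(\hat Y_i)$ maximize (2) for $\mathcal Q_m$. We can choose $\eta=\eta(\delta)\to0$ and, for $|w|=m$, sets
$$B_{ws}\subseteq A_w\cap A_w^\delta\cap C_s\quad\text{with}\quad P(B_{ws})=(1-\eta)P(A_w\cap C_s).$$
Let $B$ be their union. Define $\hat Y_i^\delta$ to equal $1$ off $B$, and to have on $B_{ws}$ the conditional law that $\hat Y_i$ has on $A_w\cap C_s$. The law of $\hat Y_i^\delta$ is a mixture of the law of $\hat Y_i$ and a point mass at $1$. By Jensen's inequality and (L), $\hat Y_i^\delta\in D_i$. Also,
$$E[\hat Y_i^\delta1_{A_w^\delta}]=(1-\eta)E[\hat Y_i1_{A_w}]+P(A_w^\delta\setminus B),$$
which does not depend on $i$. So $(\hat Y_i^\delta)$ is feasible in (2) for $\mathcal Q_m^\delta$. Since the losses are constant on each $C_s$, its value is $(1-\eta)V(\mathcal Q_m)+O(\eta)$. This proves (9).

Finally, choose maximizers of (2) for $\mathcal Q_m^\delta$ that give the same prices as $Y^*$, and pass to a weak\*-convergent subsequence. The indicators of the bundles converge in $\mathcal L_p$. Hence the limit is feasible for $\mathcal Q_m$ and gives the same prices as $Y^*$ there. By (9), its value is at least $V(\mathcal Q_m)$. It is therefore a maximizer, and Lemma 1(b) completes the argument.

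### B.2. Necessity

Let $N>N_b(R)$ and put $J=N2^R$. Choose positive scenario probabilities and real numbers $a_1,\dots,a_J$ so that
$$P(C_1),\dots,P(C_{N-1}),a_1,\dots,a_J$$
are algebraically independent over $\mathbb Q$. For a bundle $A$ of positive probability, define
$$\nu_s(A)=P(C_s\mid A),\qquad\varphi(t)=\sum_{j=1}^Ja_jt^j(1-t),\qquad\Psi(A)=\sum_s\varphi(\nu_s(A)).$$

**Claim.** *No $(R,b)$-refinement whose final bundles each lie within one scenario has $\Psi$ constant on the bundles of each $\mathcal Q_m$.*

Suppose that one does, with constants $\psi_0,\dots,\psi_{R-1}$ for $\mathcal Q_0,\dots,\mathcal Q_{R-1}$. List the bundles of $\mathcal Q_{R-1},\mathcal Q_{R-2},\dots,\mathcal Q_0$ in that order. Call an entry $A$ *fresh* if some $\nu_s(A)\in(0,1)$ differs from every coordinate of every earlier vector $\nu(A')$. Let $f$ be the number of fresh entries.

Each $\nu(A)$ is a convex combination of the vectors of its pieces. This combination has at most one free weight, or at most $b-1$ when $A\in\mathcal Q_{R-1}$. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the weights of the fresh entries. Then
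$$\operatorname{trdeg}\mathbb K\le f+(b-2)2^{R-1}.$$
The final bundles have coordinates $0$ and $1$, and entries that are not fresh introduce no new coordinates. By induction along the list, $\mathbb K$ contains every $\nu_s(A)$. In particular, it contains every $P(C_s)=\nu_s(\Omega)$.

The equations $\Psi(A)=\psi_m$ for the fresh entries are linear in $a_1,\dots,a_J$, with coefficients in $\mathbb K$. Fewer than $J$ distinct points of $(0,1)$ occur as coordinates. By Vandermonde's determinant, the evaluations of $\varphi$ at these points are linearly independent forms in $a$. Each fresh equation uses an evaluation absent from all earlier equations. So the $f$ equations have rank $f$.

We can therefore solve for $f$ of the $a_j$ in terms of the other $J-f$, over $\mathbb K(\psi_0,\dots,\psi_{R-1})$. Comparing transcendence degrees gives
$$(N-1)+J\ \le\ \big(f+(b-2)2^{R-1}\big)+R+(J-f).$$
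This says that $N\le N_b(R)$, a contradiction. The claim is proved.

We now build economies in which market clearing forces $\Psi$ to be nearly constant. Fix an integer $k\ge1$. For $j=1,\dots,k$, put
$$t_j=\frac{j-1/2}{k},\qquad h_j=\varphi\Big(\frac jk\Big)-\varphi\Big(\frac{j-1}k\Big).$$
For each pair $(s,j)$, introduce an agent with loss $h_j1_{C_s}$ and risk measure $\mathrm{CVaR}_\beta$. Take $\beta=t_j$ if $h_j\ge0$, and $\beta=1-t_j$ otherwise. Since $\varphi(0)=\varphi(1)=0$, the losses sum to zero. Full insurance is therefore an equilibrium of $\mathcal C$ with $Y^*=1$.

Suppose that $Y^*=1$ gives an equilibrium price of a partition $\mathcal Q$, with trades $W_i$. Recall from [17] that
$$\mathrm{CVaR}_\beta(X)=\min_\eta\ \{\eta+E[(X-\eta)^+]/\beta\}.$$
Let $\eta_i$ attain this minimum for $X=Z_i-W_i$. On each bundle $A$, optimality of the trade implies that $u=W_i+\eta_i$ minimizes
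$$u+E[(Z_i-u)^+\mid A]/\beta.$$
For agent $(s,j)$, this gives $u=h_j$ if $\nu_s(A)>t_j$, and $u=0$ if $\nu_s(A)<t_j$. In the case of equality, $u$ lies between $0$ and $h_j$. Summing over all agents and using $\sum_iW_i=0$, we obtain
$$\Big|\Psi(A)-\sum_i\eta_i\Big|\le\frac{2N}k\max_{[0,1]}|\varphi'|\qquad\text{for every }A\in\mathcal Q.\tag{10}$$

Suppose that for every $k$ some $(R,b)$-refinement implements this price. Pad these refinements with null bundles so that they share one index tree. Pass to a subsequence on which all the mass vectors $\mu(A)$ converge. Using the lottery, realize the limiting vectors by an $(R,b)$-refinement. Each of its final bundles lies within one scenario. By (10), $\Psi$ is constant on the non-null bundles of each of its partitions, contradicting the claim.

So for some $k$, no $(R,b)$-refinement implements the price. ∎
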